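\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\id}{\mathrm{id}}

\title{Which changepoints can be detected from the breaking of records?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changepoint tests based on records compare the record indicators of a series
with their law under stationarity. We determine when a change in distribution
is bound to alter that law. For $T$ independent continuous observations with a
change after time $t_0$, every change alters some upper or lower record
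probability if and only if $2\le t_0\le T/2$. Every change alters the joint law
of the upper and lower indicators if and only if $2\le t_0\le T-2$. When many
series share the changepoint but may change in different ways, the first
threshold limits all tests based on record indicators. When they undergo the
same change, a distribution-free test on pairs of consecutive indicators
detects it and recovers $t_0$ exactly. The minimax number of series needed to
detect a common change of Kolmogorov distance $\delta\le 1/2$ is
$\delta^{-6}\{2/(1+\delta)\}^{2t_0}\exp\{O(\sqrt{t_0})\}$, uniformly in
$T\ge t_0+2$, and the test attains this rate. Finally, an explicit series of
length five illustrates the gap between the two thresholds.
\end{abstract}

\section{Introduction}\label{sec:intro}

The record indicators of a time series mark the times at which it reaches a new
maximum or a new minimum. For independent and identically distributed (IID)
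continuous random variables (RVs), their law is the same whatever the parent
distribution \citep{renyi1962}; see \cite{gnedin2006} for the joint structure
of upper and lower records. This property has long been used to test
stationarity. The trend tests of \cite{foster1954} count records,
\cite{diersen1996} weighted the counts, and \cite{cebrian2022} developed further
tests with climate data in view.

\cite{castillo2022} brought these ideas to the changepoint problem. His
cumulative sum (CUSUM) statistics test whether the probability of a record at
time $t$ equals $1/t$, against the alternative that it departs from $1/t$ after
some time $t_0$. Since one series contains few records, he also pools $M$
independent subseries, such as the values of different calendar days across
years. These share the changepoint but need not share a distribution. His
theory concerns the null hypothesis, and power is studied by simulation.

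That alternative is stated in terms of record probabilities, whereas what
changes in an application is the distribution of the data. It is therefore
natural to ask whether a change in distribution must show in the records at
all. We are not aware of earlier work on this question. Changes near the median
matter here too, because with positive probability the running maximum is
still near the median when the change occurs.

The closest results concern richer data. \cite{lehmann1951} showed that the
ranks of two observations from each of two continuous distributions determine
whether the distributions are equal; see also \cite{sundrum1954}. In
combinatorics, finitely many pattern densities can force quasirandomness of
permutations \citep{kral2013} or of words \citep{han2021}, and sometimes a
single sum of densities suffices \citep{chan2020,crudele2023}. Records do not
reveal such patterns, since a new observation is compared only with the
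extremes of its entire past. In this respect they resemble the exceedance
statistics of \cite{rosenbaum1954} and \cite{haga1960}. The tool that suits them
is the theorem of \cite{terrell1983} and \cite{szekely1985}: the minimum and the
maximum of $m\ge2$ nondegenerate IID RVs with finite variance have correlation
at most $1/m$, with equality only for uniform distributions.

This paper answers the question for a single change between two arbitrary
continuous distributions. Table~\ref{tab:summary} gives the answer. The record
probabilities reveal every change exactly when $2\le t_0\le T/2$. The joint law
does much better, since two observations after the change are enough. This
advantage is lost when the subseries may change in different ways. For a common
change we also find the number of series that detection requires, with the
exact power of the magnitude of the change and the exact exponential rate in
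$t_0$.

\begin{table}[ht]
\centering
\caption{Changepoints at which every change can be detected as the number of
series grows}\label{tab:summary}
\smallskip
\begin{tabular}{lcc}
\hline
Information used & Common change & Different changes\\
\hline
Joint law of the upper indicators & none & none\\
Upper and lower record probabilities & $2\le t_0\le T/2$ & $2\le t_0\le T/2$\\
Joint law of the upper and lower indicators & $2\le t_0\le T-2$ & $2\le t_0\le T/2$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:theory} establishes the thresholds. Section~\ref{sec:test}
introduces a test and proves that it has the minimax rate.
Section~\ref{sec:example} works through an example, and Section~\ref{sec:conc}
discusses the results. The longer proofs are in the appendices.

\section{Records under a change in distribution}\label{sec:theory}

Let $X_1,\ldots,X_T$ be independent RVs with
\begin{equation}\label{eq:model}
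X_1,\ldots,X_{t_0}\sim F,\qquad X_{t_0+1},\ldots,X_T\sim G,
\end{equation}
where $1\le t_0<T$ and $F,G$ are continuous distribution functions. From now on
we write $m=t_0$ and $n=T-t_0$. A \emph{change} is a pair with $F\ne G$, and its
\emph{magnitude} is $\|F-G\|=\sup_x|F(x)-G(x)|$. The word \emph{null} refers to
the case $F=G$.

Let $I_t$ indicate that $X_t$ exceeds all earlier observations and $I_t^L$ that
it lies below them all, with $I_1=I_1^L=1$. Put $d_t=I_t-I_t^L$ and
$s_t=I_t+I_t^L$. The vector $\dd=(d_2,\ldots,d_T)$ determines all the
indicators. Its null law follows from a classical result \citep{renyi1962}.

\begin{lemma}\label{lem:renyi}
For IID continuous RVs, the rank of $X_t$ among $X_1,\ldots,X_t$ is uniform on
$\{1,\ldots,t\}$. For $t=1,\ldots,T$ these ranks are independent, and they are
jointly independent of the order statistics of $X_1,\ldots,X_T$. In particular,
$d_2,\ldots,d_T$ are independent with laws
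\[
\mu_t(1)=\mu_t(-1)=\frac1t,\qquad \mu_t(0)=1-\frac2t .
\]
\end{lemma}

Under \eqref{eq:model}, define
\[
A=G\Big(\min_{t\le m}X_t\Big),\qquad B=G\Big(\max_{t\le m}X_t\Big),\qquad
D=(d_{m+1},\ldots,d_T).
\]
Given $X_1,\ldots,X_m$, each later observation falls below, inside or above
their range independently, with probabilities $A$, $B-A$ and $1-B$. Given also
this allocation, the orders within the lower and the upper group are
independent and uniform. The allocation and these two orders determine $D$. The
upper indicators need only the upper group, and the lower indicators only the
lower group. With Lemma~\ref{lem:renyi}, this proves the following reduction.

\begin{lemma}\label{lem:moments}
The vector $(d_2,\ldots,d_m)$ has its null law and is independent of $D$. For
each $e\in\{-1,0,1\}^n$ there is a polynomial $\psi_e$ of degree at most $n$,
not depending on $F$ or $G$, such that $P(D=e)=E\psi_e(A,B)$. The same holds
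for $(I_{m+1},\ldots,I_T)$ with polynomials in $B$ alone, and for
$(I^L_{m+1},\ldots,I^L_T)$ with polynomials in $A$ alone.
\end{lemma}

\subsection{Detection from the record probabilities}\label{sec:marginal}

Records of one kind are never enough. Let $G$ be uniform on $[0,1]$. Let $p$ be
the orthogonal polynomial of degree $n+1$ for the weight $mu^{m-1}$ on $[0,1]$,
scaled so that $|p|\le1/2$ there, and define $F\ne G$ by
\[
F(x)^m=\int_0^x mu^{m-1}\{1+p(u)\}\,du .
\]
Then $B$ has distribution function $F^m$, so its first $n$ moments take their
null values. If $m=1$, we also have $A=B$. Lemma~\ref{lem:moments} gives the
next statement.

\begin{proposition}\label{prop:onesided}
For every $1\le m<T$ there is a change under which $(I_1,\ldots,I_T)$ has its
null law. For $m=1$ there is a change under which $\dd$ has its null law.
\end{proposition}

The means of the $d_t$ are not enough either, since they vanish whenever $F$
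and $G$ are symmetric about the same point. For the means of the $s_t$ there is
a threshold at the middle of the series.

\begin{theorem}\label{thm:marginal}
Assume \eqref{eq:model}.
\begin{enumerate}[(a)]
\item If $2\le m\le T/2$ and $\|F-G\|\ge\delta>0$, then
\begin{equation}\label{eq:linear}
\begin{split}
&\sum_{j=0}^{m-1}(-1)^j\binom{m-1}{j}
 \Big\{E(s_{m+1+j})-\frac{2}{m+1+j}\Big\}\\
&\qquad\ge (m-1)\int (F-G)^2\{G(1-G)\}^{m-2}\,dG
 \ \ge\ \Big(\frac\delta3\Big)^{2m-1}.
\end{split}
\end{equation}
\item If $m>T/2$, there is a change under which each of $(I_1,\ldots,I_T)$ and
$(I^L_1,\ldots,I^L_T)$ has its null law.
\end{enumerate}
Hence every change alters some upper or lower record probability if and only if
$2\le m\le T/2$.
\end{theorem}

\begin{proof}
Part (b) is proved in Appendix~\ref{app:marginal}, and $m=1$ is covered by
Proposition~\ref{prop:onesided}. For (a), conditioning on $X_{m+1+j}$ gives
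\[
E(s_{m+1+j})=\int\{F^mG^j+(1-F)^m(1-G)^j\}\,dG .
\]
By the binomial theorem, the left side of \eqref{eq:linear} equals
\[
\int\big[F^m(1-G)^{m-1}+(1-F)^mG^{m-1}-\{G(1-G)\}^{m-1}\big]\,dG .
\]
For $0<u<1$ and $0\le y\le1$, the inequalities of Jensen and Bernoulli yield
\[
y\Big(\frac yu\Big)^{m-1}+(1-y)\Big(\frac{1-y}{1-u}\Big)^{m-1}
\ge\Big\{1+\frac{(y-u)^2}{u(1-u)}\Big\}^{m-1}
\ge1+(m-1)\frac{(y-u)^2}{u(1-u)} .
\]
Multiplying by $\{u(1-u)\}^{m-1}$ and integrating with $y=F$, $u=G$ proves the
first inequality. For the second, after a reflection we may assume that
$F(x_0)\ge G(x_0)+\delta$ for some $x_0$. The set where
$\delta/3\le G-G(x_0)\le2\delta/3$ has $G$-probability $\delta/3$, and on it
$F-G$, $G$ and $1-G$ are all at least $\delta/3$.
\end{proof}

For $m=2$ the first inequality is an equality, equivalent to the identity
behind the test of \cite{lehmann1951}.

\subsection{Detection from consecutive records}\label{sec:joint}

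A change as in Theorem~\ref{thm:marginal}(b) can show only in the dependence
between upper and lower records. To measure dependence, for $2\le t\le T-2$
define
\begin{equation}\label{eq:Z}
\begin{gathered}
Z_{t1}=I_{t+1}-\frac1{t+1},\qquad Z_{t2}=I^L_{t+1}-\frac1{t+1},\\
Z_{t3}=Z_{t1}I_{t+2},\qquad Z_{t4}=Z_{t2}I^L_{t+2},\qquad Z_{t5}=Z_{t2}I_{t+2},
\end{gathered}
\end{equation}
and let $\theta_t=\max_{1\le j\le5}|E(Z_{tj})|$. All the $\theta_t$ vanish under
the null hypothesis. Under a change they vanish for $t<m$, because $d_{t+1}$
then has its null law and is independent of $d_{t+2}$ by
Lemma~\ref{lem:moments}.

At $t=m$ the five means determine the first and second moments of $(A,B)$.
Since $A$ and $B$ are the extremes of the IID sample $G(X_1),\ldots,G(X_m)$,
the theorem of Terrell, Sz\'ekely and M\'ori applies to them.
Appendix~\ref{app:joint} makes its equality case quantitative and proves the
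following bound.

\begin{theorem}\label{thm:joint}
Assume \eqref{eq:model} with $2\le m\le T-2$ and $\|F-G\|\ge\delta>0$. Then
\begin{equation}\label{eq:theta}
\theta_m\ \ge\ \frac1{80}\int(F-G)^2\{F^{m-1}+(1-F)^{m-1}\}\,dF
\ \ge\ \frac{\delta^3}{700\,m^3}\Big(\frac{1+\delta}2\Big)^m .
\end{equation}
In particular, $\dd$ does not have its null law, and $m=\min\{t:\theta_t>0\}$.
\end{theorem}

The range of $m$ cannot be enlarged. Proposition~\ref{prop:onesided} excludes
$m=1$. If $m=T-1\ge2$, the change in Theorem~\ref{thm:marginal}(b) gives $d_T$
its null law, so $\dd$ has its null law by Lemma~\ref{lem:moments}.

\subsection{Detection in seasonal series}\label{sec:seasonal}

Consider now $M$ independent series, of which the $i$-th follows
\eqref{eq:model} with its own pair $(F_i,G_i)$ and a common $m$. The null
hypothesis is $F_i=G_i$ for all $i$. A \emph{record test} is any test, possibly
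randomized, that uses only the $M$ vectors $\dd$. A \emph{$\delta$-alternative}
is a choice of pairs with $\|F_i-G_i\|\ge\delta$ for all $i$. A bar denotes an
average over the series.

Given weights with $\omega_t>0$ for $t\ge3$, the $s$-type statistic of
\cite{castillo2022} is
\[
K_T=\frac{\sqrt M}{\sigma_T}\max_{t\le T}|H_t-\nu_tH_T|,\qquad
H_t=\sum_{k\le t}\omega_k\Big(\bar s_k-\frac2k\Big),
\]
where $\sigma_t^2$ is the null variance of $\sum_{k\le t}\omega_ks_k$ and
$\nu_t=\sigma_t^2/\sigma_T^2$. At a fixed level its critical value stays bounded
as $M\to\infty$. The $N$-type and $d$-type statistics use $I_t$ and $d_t$ in
place of $s_t$.

Inequality \eqref{eq:linear} survives averaging over different changes, because
all changes move its left side in the same direction. Inequality
\eqref{eq:theta} involves absolute values, so cancellation is possible. The
next proposition (proved in Appendix~\ref{app:mixture}) shows that, in the
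second half of the series, all the probabilities can cancel at once.

\begin{proposition}\label{prop:mixture}
If $m>T/2$, the null law of $\dd$ is a convex combination of its laws under
finitely many changes. In each of them $G$ is uniform on $[0,1]$ and $F$ has a
smooth positive density on $[0,1]$.
\end{proposition}

\begin{theorem}\label{thm:seasonal}
Fix $T$ and $m$.
\begin{enumerate}[(a)]
\item Let $2\le m\le T/2$ and $\delta>0$. As $M\to\infty$, the test that rejects
when $\max_t|\bar s_t-2/t|>M^{-1/3}$ has size tending to $0$ and power tending
to $1$ uniformly over $\delta$-alternatives. If $m\ge3$, the power of every
$s$-type test of fixed level also tends to $1$ uniformly.
\item Let $m=1$ or $m>T/2$. There is $\delta>0$ such that, for every $M$ and
every record test, the power against some $\delta$-alternative is at most the
size.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\eta_t=E(\bar s_t)-2/t$. Averaging \eqref{eq:linear} over the series
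gives $\max_t|\eta_t|\ge2^{1-m}(\delta/3)^{2m-1}$. Since
$\Var(\bar s_t)\le1/M$, Chebyshev's inequality proves the first claim. If
$m\ge3$, then $\eta_1=\eta_2=\eta_3=0$. On such vectors the linear map
$\eta\mapsto(EH_t-\nu_tEH_T)_{t\le T}$ is injective. Indeed, if the image is
zero, then $t=3$ and $\nu_3>0$ give $EH_T=0$, so every $EH_t$ and every $\eta_t$
is zero. Hence $\max_t|EH_t-\nu_tEH_T|$ is bounded away from zero, and
$K_T\to\infty$ in probability, uniformly.

(b) Take the changes in Proposition~\ref{prop:onesided} or~\ref{prop:mixture},
and let $\delta$ be their smallest magnitude. Assign one to each series
independently, with the weights of the convex combination. The $M$ vectors
$\dd$ then have exactly their joint null law. The average power over
assignments thus equals the size, and some assignment has power no larger.
\end{proof}

This barrier is specific to records. If ranks were available, Lehmann's
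identity for $X_{m-1},X_m,X_{m+1},X_{m+2}$ would give an event whose probability
increases under every change, for all $2\le m\le T-2$.

\section{A test with the minimax rate}\label{sec:test}

In this section the $M$ independent series share the pair $(F,G)$. Fix
$0<\alpha<1/2$ and, with the variables in \eqref{eq:Z}, set
\[
c_t=\sqrt{\frac{\log(10t^2/\alpha)}{2M}},\qquad
\hat t_0=\min\Big\{2\le t\le T-2:\ \max_{1\le j\le5}|\bar Z_{tj}|>c_t\Big\}.
\]
The test rejects when this set is nonempty, and $\hat t_0$ is then the
changepoint estimate.

\subsection{Analysis of size, power and changepoint estimation}

Each $Z_{tj}$ takes values in an interval of length one. By the inequality of
\cite{hoeffding1963},
\[
P\big(|\bar Z_{tj}-E(Z_{tj})|>c_t\text{ for some }t,j\big)
\le\sum_{t\ge2}10\exp(-2Mc_t^2)=\sum_{t\ge2}\frac{\alpha}{t^2}\le\alpha .
\]
Outside this event the threshold is not crossed at any $t$ with $\theta_t=0$,
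and it is crossed at $m$ if $\theta_m>2c_m$. Theorem~\ref{thm:joint} and
$2\cdot700^2<10^6$ now give the following guarantee.

\begin{theorem}\label{thm:upper}
The test has size at most $\alpha$ for all $M$ and $T$. If $2\le m\le T-2$,
$\|F-G\|\ge\delta>0$ and
\[
M\ge10^6\,m^6\log(10m^2/\alpha)\ \delta^{-6}\Big(\frac2{1+\delta}\Big)^{2m},
\]
then with probability at least $1-\alpha$ the test rejects and $\hat t_0=m$.
\end{theorem}

The event $\{\hat t_0=m\}$ depends only on the first $m+2$ observations of each
series. The guarantee therefore also holds for the first of several
changepoints, provided that the first two segments have length at least two.

\subsection{Analysis of the number of series}

Let $M^*(m,T,\delta)$ be the least $M$ for which some record test of size at
most $\alpha$ has power at least $1-\alpha$ against every common change of
magnitude at least $\delta$ at time $m$. Such a test may know $m$ and $\delta$,
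and may use arbitrarily many indicators after the change. The next theorem
(proved in Appendix~\ref{app:lower}) shows that these advantages do not improve
the rate in Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:minimax}
There is a constant $C_\alpha$, depending only on $\alpha$, such that for all
$m\ge2$, $T\ge m+2$ and $0<\delta\le1/2$,
\[
\Big|\log M^*(m,T,\delta)-6\log\frac1\delta-2m\log\frac2{1+\delta}\Big|
\le C_\alpha\sqrt m .
\]
\end{theorem}

For fixed $m$, the smallest magnitude that can be detected uniformly is thus of
order $M^{-1/6}$. With the original observations, the Kolmogorov--Smirnov test
reaches $M^{-1/2}$.

\section{Application to a series of length five}\label{sec:example}

The two thresholds first differ at $T=5$, $m=3$. Let $F$ be uniform on
$[-14,-6]\cup[6,14]$ and $G$ uniform on $[-17,17]$, a change of magnitude
$3/17$. Then
\[
G(F^{-1}(u))=\frac{3+16u+12\cdot\mathbf 1_{\{u>1/2\}}}{34}.
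\]
Integration against the law of the extremes of three uniform RVs gives
\[
E(A)=E(1-B)=\frac14,\qquad E(A^2)=E\{(1-B)^2\}=\frac1{10},\qquad
E\{A(1-B)\}=\frac1{20}+\frac3{1156}.
\]
The first four moments take their null values, while the null value of the last
is $1/20$. Table~\ref{tab:example} shows the resulting law of $(d_4,d_5)$.

\begin{table}[ht]
\centering
\caption{Law of $(d_4,d_5)$, with $\varepsilon=3/1156$ under the change and
$\varepsilon=0$ under the null hypothesis}\label{tab:example}
\smallskip
\begin{tabular}{lccc}
\hline
 & $d_5=-1$ & $d_5=0$ & $d_5=1$\\
\hline
$d_4=-1$ & $1/20$ & $3/20-\varepsilon$ & $1/20+\varepsilon$\\
$d_4=0$ & $1/10-\varepsilon$ & $3/10+2\varepsilon$ & $1/10-\varepsilon$\\
$d_4=1$ & $1/20+\varepsilon$ & $3/20-\varepsilon$ & $1/20$\\
\hline
\end{tabular}
\end{table}

The support grows at both ends, yet the upper indicators are independent with
means $1/t$, and so are the lower ones. Every $N$-type statistic therefore has
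exactly its null distribution for all $M$. By the central limit theorem, each
$d$-type or $s$-type statistic converges in distribution to the maximum norm of
a centered Gaussian vector as $M\to\infty$, so its power does not tend to one.
In contrast, $\theta_3=3/1156$, and the test of Section~\ref{sec:test} returns
$\hat t_0=3$ with probability at least $1-\alpha$ for large $M$.

\section{Discussion, conclusions and future work}\label{sec:conc}

A change in distribution need not change the record probabilities. It must do
so exactly when $2\le t_0\le T/2$, and then the sums $s_t$ already reveal it.
For seasonal data this favors the $s$-type tests. Except possibly at $t_0=2$,
they are uniformly consistent at every changepoint at which any record test is.
When the series undergo the same change, products of consecutive indicators
extend detection to $t_0\le T-2$ and identify the changepoint.

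These are worst-case results. The hard alternatives in
Theorem~\ref{thm:minimax} act near the median, so they do not conflict with the
good power against drifts reported by \cite{castillo2022}. The constants in
Theorem~\ref{thm:upper} have not been tuned for practical use. The magnitude
$\delta$ in Theorem~\ref{thm:seasonal}(b) depends on $m$ and $T$, and our proof
does not estimate it.

Three questions remain open. (1)~How large can the changes in
Proposition~\ref{prop:mixture} be when $t_0/T$ is fixed above $1/2$? (2)~What is
the true order of the remainder in Theorem~\ref{thm:minimax}? (3)~Must an
infinite sequence of independent continuous RVs be IID if its upper and lower
indicators have the null joint law? Upper indicators alone do not force this:
take $X_t$ uniform on $(t,t+1)$ with probability $1/t$ and uniform on $(0,1)$
otherwise.

\appendix

\section{Appendix: Proof of Theorem~\ref{thm:marginal}(b)}\label{app:marginal}

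Here and in Appendix~\ref{app:mixture} we perturb the uniform distribution.
Arguments with first and second derivatives of this kind are also used to show
that sets of patterns do not force quasirandomness \citep{chan2020,crudele2023}.

Let $G$ be uniform on $[0,1]$, and let $\mathcal S$ be the space of smooth
functions with compact support in $(0,1)$. For $h\in\mathcal S$ put
$F_h(u)=u+h(u)$. This is a distribution function on $[0,1]$ with a positive
density whenever $\sup|h'|<1$. For $F=F_h$ and $j\ge0$,
\begin{align*}
E(B^{j+1})&=1-(j+1)\int_0^1F_h(u)^mu^j\,du,\\
E\{(1-A)^{j+1}\}&=1-(j+1)\int_0^1\{1-F_h(u)\}^m(1-u)^j\,du .
\end{align*}
Let $\Psi(h)\in\mathbb R^{2n}$ collect these integrals for $0\le j<n$. By
Lemma~\ref{lem:moments}, it suffices to find $h\ne0$ with $\sup|h'|<1$ and
$\Psi(h)=\Psi(0)$.

Up to nonzero factors, the derivative of $\Psi$ at $0$ integrates $h$ against
the polynomials
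\[
u^{m-1+j},\qquad(1-u)^{m-1+j},\qquad 0\le j<n .
\]
A linear relation among them reads $u^{m-1}p_1(u)=(1-u)^{m-1}p_2(u)$ with
$\deg p_i\le n-1$. Then $(1-u)^{m-1}$ divides $p_1$. Since $m>T/2$ means
$n-1<m-1$, we get $p_1=p_2=0$. The polynomials are thus linearly independent,
so the derivative maps $\mathcal S$ onto $\mathbb R^{2n}$.

Choose a subspace of $\mathcal S$ of dimension $2n+1$ on which the derivative is
still onto. There $\Psi$ is a polynomial map, and by the implicit function
theorem the solutions of $\Psi(h)=\Psi(0)$ near $0$ form a curve through $0$.
Any nonzero point of this curve close enough to $0$ will do. \qed

\section{Appendix: Proof of Theorem~\ref{thm:joint}}\label{app:joint}

Write $\theta=\theta_m\le1$, $a=1/(m+1)\le1/3$ and $A'=1-B$. Let $\Delta$ denote
the value of a quantity under $(F,G)$ minus its null value.

\paragraph{From records to moments.}
Conditioning on $(A,B)$ gives
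\begin{align*}
E(I_{m+1})&=E(A'), & E(I_{m+1}I_{m+2})&=\tfrac12E(A'^2),\\
E(I_{m+2})&=E(A')-\tfrac12E(A'^2), & E(I^L_{m+1}I_{m+2})&=E(AA').
\end{align*}
The first three identities also hold for lower records with $A$ in place of
$A'$. As the $Z_{mj}$ have null mean zero,
\begin{gather*}
E(Z_{m1})=\Delta E(A'),\qquad
E(Z_{m3})=\tfrac{1+a}2\Delta E(A'^2)-a\,\Delta E(A'),\\
E(Z_{m5})=\Delta E(AA')-a\,\Delta E(A')+\tfrac a2\Delta E(A'^2),
\end{gather*}
and $E(Z_{m2})$, $E(Z_{m4})$ are given by the first line with $A$ in place of
$A'$. So the two first moments of $(A,A')$ are within $\theta$ of their null
values, and the three second moments are within $2\theta$. Since
$A,A'\in[0,1]$,
\begin{equation}\label{eq:var}
|\Delta\Var(A)|,\quad|\Delta\Var(A')|,\quad|\Delta\Cov(A,A')|\ \le\ 4\theta .
\end{equation}

\paragraph{An orthogonal expansion.}
We use the expansion of \cite{szekely1985}, derived as in \cite{papadatos2013}.
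Let $V$ and $1-W$ be the minimum and the maximum of $m$ IID uniform RVs on
$[0,1]$. Put $f=G\circ F^{-1}$ and $g(w)=1-f(1-w)$. Both functions are
nondecreasing, and $(A,A')$ has the law of $(f(V),g(W))$.

The pair $(V,W)$ is exchangeable, and $V$ has density $m(1-v)^{m-1}$, mean $a$
and a variance that we call $\tau^2$. Given $V$, the ratio $W/(1-V)$ is
Beta$(1,m-1)$, so
\[
E(W^k\mid V)=\binom{m+k-1}{k}^{-1}(1-V)^k .
\]
The operator $\varphi\mapsto E\{\varphi(W)\mid V=\cdot\,\}$ is a self-adjoint
contraction on $L^2(m(1-v)^{m-1}dv)$ that preserves the polynomials of degree at
most $k$, for each $k$. The orthonormal polynomials $\varphi_0=1$,
$\varphi_1=(v-a)/\tau$, $\varphi_2,\ldots$ are therefore a complete system of
eigenfunctions, with eigenvalues $\lambda_k=(-1)^k\binom{m+k-1}k^{-1}$. Note
that $m\lambda_1=-1$ and that $m|\lambda_k|\le2/(m+1)\le2/3$ for $k\ge2$.

Let $f_k,g_k$ be the coefficients of $f,g$ in this basis, and put
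$R=\sum_{k\ge2}(f_k^2+g_k^2)$. Then
\[
\Var(A)+\Var(A')+2m\Cov(A,A')
=\sum_{k\ge1}(f_k^2+g_k^2+2m\lambda_kf_kg_k)\ge(f_1-g_1)^2+\frac R3 .
\]
Under the null hypothesis $f=g=\id$ and the sum is zero. By \eqref{eq:var},
$R\le24(m+1)\theta$.

Monotonicity gives $f_1=\Cov(f(V),V)/\tau\ge0$. Hence
\[
(f_1-\tau)^2\le|f_1^2-\tau^2|\le4\theta+\sum_{k\ge2}f_k^2,
\]
and likewise for $g$. Also $|f_0-a|,|g_0-a|\le\theta$. Parseval's identity now
yields
\[
\|f-\id\|_2^2+\|g-\id\|_2^2\le2\theta^2+8\theta+2R\le(48m+58)\theta\le80m\theta .
\]
The left side equals $m\,\mathcal I$, where
\[
\mathcal I=\int_0^1\{f(u)-u\}^2\{u^{m-1}+(1-u)^{m-1}\}\,du
\]
is the integral in \eqref{eq:theta}. This proves the first inequality.

\paragraph{From the integral to the magnitude.}
Put $\rho=(1+\delta)/2\ge\delta$. Reflection leaves $\mathcal I$ unchanged, so
we may assume that $G(x_0)\ge u_0+\delta$ for some $x_0$, where $u_0=F(x_0)$.
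Then $f(u)\ge u_0+\delta$ for $u>u_0$. The numbers $u_0+\delta$ and $1-u_0$ add
up to $2\rho$, so one of them is at least $\rho$. In the first case take
$u=u_0+\delta-y$, and in the second take $u=u_0+y$, with $0<y<\delta/m$. In both
cases $f(u)-u\ge y$ and $\max(u,1-u)\ge\rho(1-1/m)$. Thus
\[
\mathcal I\ge\rho^{m-1}\Big(1-\frac1m\Big)^{m-1}\int_0^{\delta/m}y^2\,dy
\ge\frac{\delta^3\rho^m}{3\mathrm e\,m^3},
\]
and $240\,\mathrm e<700$ completes the proof. \qed

\section{Appendix: Proof of Proposition~\ref{prop:mixture}}\label{app:mixture}

We keep the notation of Appendix~\ref{app:marginal}, with $1\le n\le m-1$.
Consider the vectors of moments $E(A^iB^j)$, $1\le i+j\le n$, under the changes
$(F_h,G)$ with $h\ne0$ and $\sup|h'|<1$. By Lemma~\ref{lem:moments}, it suffices
to show that their convex hull contains the null vector of moments.

Suppose that it does not. Separation in finite dimension gives a nonconstant
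polynomial $\phi(a,b)$ of degree at most $n$ such that $E\phi(A,B)$ is at least
its null value under all these changes. We show that $\phi$ is constant. Write
\[
\phi(a,b)=\phi(0,1)+\int_b^1p_+(v)\,dv+\int_0^ap_-(u)\,du
+\int_0^a\!\!\int_b^1w(u,v)\,dv\,du,
\]
where $p_+(v)=-\partial_b\phi(0,v)$ and $p_-(u)=\partial_a\phi(u,1)$ have degree
at most $n-1$, and $w=-\partial_a\partial_b\phi$ has degree at most $n-2$. For
$u<v$ we have $P(u<A,\,B<v)=\{F_h(v)-F_h(u)\}^m$. Hence $E\phi(A,B)-\phi(0,1)$
equals
\[
L(h)=\int_0^1\{p_+F_h^m+p_-(1-F_h)^m\}\,dx
+\iint_{u<v}w(u,v)\{F_h(v)-F_h(u)\}^m\,du\,dv .
\]
For each $h\in\mathcal S$, the function $\epsilon\mapsto L(\epsilon h)$ has a
local minimum at $0$.

\paragraph{The first derivative.}
It equals $m\int_0^1h(\Lambda_+-\Lambda_-)\,dx$, where
\begin{align*}
\Lambda_+(x)&=p_+(x)x^{m-1}+\int_0^xw(u,x)(x-u)^{m-1}\,du,\\
\Lambda_-(x)&=p_-(x)(1-x)^{m-1}+\int_x^1w(x,v)(v-x)^{m-1}\,dv .
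\end{align*}
Thus $\Lambda_+=\Lambda_-$. This polynomial is divisible by $x^{m-1}$ and by
$(1-x)^{m-1}$, and its degree is at most $m+n-2<2m-2$. Therefore
\begin{equation}\label{eq:Lambda}
\Lambda_+=\Lambda_-=0 .
\end{equation}

\paragraph{The second derivative.}
It equals $m(m-1)Q(h)$, where
\[
Q(h)=\int_0^1\{p_+x^{m-2}+p_-(1-x)^{m-2}\}h^2\,dx
+\iint_{u<v}w(u,v)(v-u)^{m-2}\{h(v)-h(u)\}^2\,du\,dv .
\]
So $Q\ge0$ on $\mathcal S$. By continuity in the supremum norm, $Q\ge0$ on the
space $\mathcal C_0$ of continuous functions on $[0,1]$ that vanish at both
ends.

Now evaluate $Q$ at a standard Brownian bridge $\beta$. We have
$E\beta(x)^2=x(1-x)$ and, for $u<v$,
\[
E\{\beta(v)-\beta(u)\}^2=(v-u)\{(1-v)+u\}.
\]
Grouping the term in $1-v$ with $p_+$ and the term in $u$ with $p_-$, we obtain
from \eqref{eq:Lambda}
\[
EQ(\beta)=\int_0^1(1-v)\Lambda_+(v)\,dv+\int_0^1u\,\Lambda_-(u)\,du=0 .
\]
Hence $Q(\beta)=0$ almost surely. The support of the law of $\beta$ is all of
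$\mathcal C_0$, so $Q$ vanishes identically.

Let $h_1,h_2\in\mathcal S$, with the support of $h_1$ to the left of that of
$h_2$. Then
\[
0=Q(h_1+h_2)-Q(h_1)-Q(h_2)=-2\iint w(u,v)(v-u)^{m-2}h_1(u)h_2(v)\,du\,dv .
\]
It follows that $w=0$, and then \eqref{eq:Lambda} gives $p_+=p_-=0$. Thus $\phi$
is constant, a contradiction. \qed

\section{Appendix: Proof of Theorem~\ref{thm:minimax}}\label{app:lower}

Theorem~\ref{thm:upper} gives the upper bound on $M^*$. For the lower bound we
confine the change to a central interval and control
\[
\chi^2=\sum_e\frac{\{P(D=e)-P_0(e)\}^2}{P_0(e)},\qquad
P_0(e)=\prod_{t=m+1}^T\mu_t(e_t),
\]
where $e=(e_{m+1},\ldots,e_T)$. By Lemma~\ref{lem:moments}, this is also the
$\chi^2$ divergence of the law of $\dd$ from its null law. Below, $C$ and $C'$
are absolute constants.

\begin{lemma}\label{lem:window}
Let $m\ge2$, $1/2<r\le3/4$, $J=(1-r,r)$ and $\ell=2r-1$. Let $F,G$ be continuous
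distribution functions with $F(x)=G(x)=x$ for $x\in[0,1]\setminus J$. Then, for
every $T>m$,
\begin{equation}\label{eq:chi}
\sqrt{\chi^2}\le C\,\ell^\kappa\,m^6\,r^m\exp(\pi\sqrt{2m})
\end{equation}
with $\kappa=0$. If independent $X\sim F$ and $Y\sim G$ satisfy
$P(X<Y\mid X,Y\in J)=1/2$, then \eqref{eq:chi} also holds with $\kappa=3$.
\end{lemma}

\begin{proof}
Extend the series indefinitely with IID observations from $G$. Let $P'$ be the
law under which all observations come from $G$, so that $P'(D=e)=P_0(e)$. Let
$S+1$ be the first time by which the series has visited both sides of $J$, and
put
\[
\cE=\{S>m\text{ and at least $\kappa$ of }X_1,\ldots,X_S\text{ lie in }J\}.
\]

\emph{Step 1: the laws agree outside $\cE$.}
Condition on which observations lie in $J$ and on the values of all the others.
This information has the same law under $P$ and $P'$, and it determines $S$ and
$\cE$. An observation in $J$ after time $S$ is not a record. So $D$ is
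determined once we also know the relative order of the observations in $J$ up
to time $S$. On $\cE^c$ this order is uniform under both laws. Indeed, either
$S\le m$ and these observations are IID, or $\kappa=3$ and there are at most two
of them, in which case the extra hypothesis applies. Hence
\begin{equation}\label{eq:cancel}
P(D=e)-P_0(e)=P(D=e,\cE)-P'(D=e,\cE).
\end{equation}

For an event $\mathcal B$ define
\[
N_T(\mathcal B)=\Big\{\sum_e\frac{P(D=e,\mathcal B)^2}{P_0(e)}\Big\}^{1/2}.
\]
This is countably subadditive in $\mathcal B$ by Minkowski's inequality, and
nondecreasing in $T$ by the Cauchy--Schwarz inequality. Up to a null set, $\cE$
is the union over $k>m$ of the events
\[
\cE_k=\cE\cap\{S=k,\ X_{k+1}>r\}
\]
and their mirror images under $x\mapsto1-x$. To bound $N_T(\cE_k)$ we may assume
that $T\ge k+2$.

\emph{Step 2: a product bound on $\cE_k$.}
On $\cE_k$ we have $d_{k+1}=1$. If $d_{m+j}=1$, then $X_{m+j}$ is the largest of
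$X_{m+1},\ldots,X_{m+j}$, and if $d_{m+j}=-1$ it is the smallest. Let
$\mathcal R$ be the event that these necessary conditions for $D=e$ hold for
all $1\le j\le k-m$. By Lemma~\ref{lem:renyi},
\[
P(\mathcal R)=\prod_{1\le j\le k-m,\ e_{m+j}\ne0}\frac1j .
\]
The event $\mathcal F=\cE_k\cap\{d_t=e_t\text{ for }k+2\le t\le T\}$ is
invariant under permutations of $X_{m+1},\ldots,X_k$, whereas $\mathcal R$
depends only on their relative order. The two events are therefore independent.

On $\cE_k$, the minimum $u$ and the maximum $v$ of the first $k+1$ observations
satisfy $u<1-r$ and $v=X_{k+1}>r$ almost surely. Choose the index of the minimum
and $\kappa$ other indices with values in $J$, and require the remaining values
up to time $k$ to be at most $r$. This shows that the law of $(u,v)$, restricted
to $\cE_k$, has density at most
\[
k\binom{k-1}\kappa\ell^\kappa r^{k-1-\kappa}\le3k^4\ell^\kappa r^k .
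\]
On the same region, the extremes of two IID observations from $G$ have density
$2$. Given the current extremes, later indicators depend only on later
observations. Comparison with an IID series after its second observation thus
gives
\[
P(\mathcal F)\le\tfrac32k^4\ell^\kappa r^k\prod_{j=1}^{T-k-1}\mu_{j+2}(e_{k+1+j}).
\]
Altogether,
$P(D=e,\cE_k)\le\mathbf 1_{\{e_{k+1}=1\}}P(\mathcal R)P(\mathcal F)$.

\emph{Step 3: summation.}
Square the resulting product bound, divide by $P_0(e)$ and sum over $e$. The sum
factorizes over time. We use
$\prod_{j\ge1}(1+x^2/j^2)=\sinh(\pi x)/(\pi x)\le\exp(\pi x)$ for $x>0$. The
times $m+1,\ldots,k$ contribute
\[
\prod_{j=1}^{k-m}\Big\{\frac{m+j}{m+j-2}+\frac{2(m+j)}{j^2}\Big\}
\le\frac{k(k-1)}{m(m-1)}\prod_{j\ge1}\Big(1+\frac{2k}{j^2}\Big)
\le\frac{k^2}2\exp(\pi\sqrt{2k}).
\]
The time $k+1$ contributes $k+1\le2k$. The later times contribute
\[
\prod_{j=1}^{T-k-1}\sum_{x=-1}^1\frac{\mu_{j+2}(x)^2}{\mu_{k+1+j}(x)}
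=\prod_{j=1}^{T-k-1}\Big\{1+\frac{2(k-1)^2}{(j+2)^2(k+j-1)}\Big\}
\le\exp(\pi\sqrt{2k}).
\]
Hence $N_T(\cE_k)\le2k^6\ell^\kappa r^k\exp(\pi\sqrt{2k})$ for every $T$. Steps 2
and 3 apply equally to the mirror events, and to $P'$, which is the case $F=G$.
By \eqref{eq:cancel},
\[
\sqrt{\chi^2}\le8\ell^\kappa\sum_{k>m}k^6r^k\exp(\pi\sqrt{2k}).
\]
Put $k=m+j$ and use $k\le2mj$, $\sqrt k\le\sqrt m+\sqrt j$ and $r\le3/4$. The
remaining series in $j$ is bounded by an absolute constant, which proves
\eqref{eq:chi}.
\end{proof}

We now choose a change of magnitude $\delta\le1/2$. Let $\rho=(1+\delta)/2$.

If $\delta\ge1/(2m)$, take $r=\rho$, so that $\ell=\delta$. Within $J$, let $F$
spread its mass uniformly over the right half and $G$ over the left half. Then
$\|F-G\|=\delta$. We apply the lemma with $\kappa=0$ and use $1\le(2m\delta)^3$.

If $\delta<1/(2m)$, take $r=1/2+\delta\le3/4$, so that $\ell=2\delta$. Within
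$J$, let $F$ spread its mass uniformly over the middle third and $G$ over the
two outer thirds. Again $\|F-G\|=\delta$, and now the lemma applies with
$\kappa=3$. Also $r^m\le\rho^m(1+\delta)^m\le2\rho^m$.

In both cases,
\begin{equation}\label{eq:final}
\chi^2\le C'm^{18}\exp(2\pi\sqrt{2m})\,\delta^6\rho^{2m}.
\end{equation}
The power of a record test minus its size is at most the total variation
distance between the two laws of the $M$ vectors $\dd$. By the Cauchy--Schwarz
inequality and independence, this distance is at most
$\frac12\{(1+\chi^2)^M-1\}^{1/2}$. Size at most $\alpha$ and power at least
$1-\alpha$ therefore require
\[
M\chi^2\ge\log\{1+4(1-2\alpha)^2\}.
\]
Together with \eqref{eq:final}, this gives the lower bound on $M^*$. \qed

\end{document}
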